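# What Local Preservation Costs: A Sharp Depth Law for Finite-State Recursive Compression

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang et al. (2026) bound the information lost at the root of a recursive computation by the sum of its local predictive deficiencies, and propose to control these deficiencies interface by interface. We ask what exact local minimization achieves when a nearly lossless compressor exists. We consider finite-state compressors on Markov trees with finite alphabets and known laws. Suppose that some compressor of a given width has total deficiency at most $\varepsilon$. On chains of depth $n$ with a fixed event alphabet of size at least three, the worst root loss of a locally optimal compressor of the same width is of order $\min\{1,\varepsilon\,(\Theta(\log\frac1\varepsilon))^{n-1}\}$. Four states suffice for the lower bound. Additional width is an expensive remedy: over growing alphabets, locally optimal states of $L^{1/20}$ bits can be independent of the root target although $\log_2L$ bits are nearly lossless. The instability comes from measuring each state against inputs that are already compressed. If states are designed against their uncompressed histories and connected by resampling, the root loss at the original width is $O(n\varepsilon\log\frac1\varepsilon)$ for a fixed root alphabet.

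## 1 Introduction

Recurrent memories, filters and message-passing networks build each state from states computed earlier. A distinction discarded at one step is unavailable at later steps. Optimizing all steps jointly is difficult, so it is attractive to give each step its own objective.

Wang et al. (2026) propose such an objective. They measure the information about two adjacent predictive events that is lost when the input of an interface is compressed. On a Markov tree, these local deficiencies add up to a bound on the root loss. Their result certifies a compressor whose deficiencies are small. It does not say whether minimizing each deficiency finds such a compressor when one exists.

**The price of local optimality.** For linear compression, the analogous question has a favorable answer. Sequential singular value truncation of a tensor is within a factor $n$ of optimal in squared error (Oseledets, 2011). Finite-state compression behaves differently. Merging two inputs creates a mixed posterior, which the exact filter may never have needed. The next interface treats this mixture as information worth preserving. It can make room for the mixture by performing a larger merge, and the process then repeats.

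We prove three results about this effect. *(1) Depth.* In the worst case, each interface multiplies the loss by order $\log(1/\varepsilon)$. Under the finite-test surrogate of Wang et al., depth $O(\log\log(1/\varepsilon))$ can already produce constant loss. *(2) Width.* Exponentially many additional bits can be necessary to stop the amplification, and exponentially many suffice. *(3) Reference.* Using the uncompressed history as the reference reduces the dependence on depth to a linear factor. All three results concern population criteria and finitely many states.

## 2 Preliminaries and Problem Formulation

### 2.1 Finite-State Recursive Compression

**Recursive setting.** All variables take finitely many values, logarithms are natural, and $h$ denotes binary entropy. Consider a tree with root $\rho$ and $N$ other vertices, called interfaces. Its depth $n$ is the largest number of interfaces on a path to the root.

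The predictive events $(Y_v)$ form a Markov tree, with alphabets of size at most $q$. Put $S_v=(Y_v,Y_{\mathrm{pa}(v)})$. Each interface receives an observation $X_v$. Given all events, the observations are independent, and the law of $X_v$ depends only on $S_v$. We write $X$ for all observations, $B_v$ for those in the subtree of $v$, and $\bar B_v$ for the others. We call $B_v$ the *history* of $v$.

A compressor $\Gamma$ of width $L$ computes
$$U_v=\big(X_v,(Z_u)_{u\in\mathrm{ch}(v)}\big),\qquad Z_v=\Gamma_v(U_v)\in[L].$$
This model satisfies assumptions (M1)–(M3) of Wang et al. with constant context. Their single map $\Gamma$ is obtained by including the name of $v$ in $U_v$. In a *chain*, the interfaces are $1,\dots,n$ and $Y_\rho=Y_{n+1}$.

**Predictive task.** The local deficiency is $\delta_v(\Gamma)=I(S_v;U_v\mid Z_v)$. We use two root losses:
$$\mathcal R(\Gamma)=I\big(Y_\rho;X\mid (Z_u)_{u\in\mathrm{ch}(\rho)}\big),\qquad \mathcal R_{\rm all}(\Gamma)=I\big(Y_\rho;X\mid (Z_v)_{v\ne\rho}\big).$$
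The second lets the root read every intermediate state, and is the quantity bounded by Wang et al. Data processing and Lemma 1 below give
$$\mathcal R_{\rm all}(\Gamma)\le \mathcal R(\Gamma)\le\sum_v\delta_v(\Gamma).\tag{1}$$

### 2.2 Local Optimality under a Width Budget

Our benchmark is the best bound that (1) can provide:
$$\mathrm{OPT}_L=\min_{\Gamma\text{ of width }L}\ \sum_v\delta_v(\Gamma).$$
When $\mathrm{OPT}_L$ is small, one compressor is nearly sufficient for every local target and for the root.

**Definition 2.1 (Local Optimality).** A compressor is *locally optimal at width $W$* if each $\Gamma_v$ minimizes $\delta_v$ over all maps into $[W]$, with the maps below $v$ held fixed.

Such compressors exist, since the maps can be chosen from the leaves upward.

## 3 Limits and Guarantees for Predictive Preservation

### 3.1 Amplification with Depth

**Proposition 1 (Depth Law).** *Let $0<\varepsilon\le1/8$.*

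*(a) On any tree with $\mathrm{OPT}_L\le\varepsilon$, every compressor that is locally optimal at a width $W\ge L$ satisfies*
$$\mathcal R(\Gamma)\le2\varepsilon\Big(5\log\frac{e^2q^2N}{\varepsilon}\Big)^{n-1}.$$

*(b) There is a universal $c>0$ such that, for every $n\ge1$, some chain of depth $n$ with $q=3$ has $\mathrm{OPT}_4\le\varepsilon$, while every compressor that is locally optimal at width four satisfies*
$$\mathcal R_{\rm all}(\Gamma)=\sum_t\delta_t(\Gamma)\ \ge\ c\min\Big\{1,\ \varepsilon\Big(c\log\frac1\varepsilon\Big)^{n-1}\Big\}.$$

For chains with fixed $q\ge3$, the two bounds agree up to their constants. Indeed, (a) implies
$$\mathcal R\le C_q\min\big\{1,\ \varepsilon\,(C_q\log\tfrac1\varepsilon)^{n-1}\big\}.$$
To see this, note that $\mathcal R\le\log q$ always holds. When $n\le1/\varepsilon$, the factor $N=n$ can be absorbed into the logarithm. Otherwise $\varepsilon2^{n-1}\ge1$, and the minimum equals one.

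The critical accuracy is therefore
$$\varepsilon=(Kn\log n)^{-n}.$$
As $n\to\infty$, the worst root loss tends to zero for large fixed $K$, and stays bounded away from zero for small fixed $K$. Inequality (1) is an equality in (b), so a sharper root inequality cannot remove this effect.

Wang et al. also use a squared-error gap on a finite test vector. The complete one-hot test of $S_v$ gives
$$\Delta_v^{\rm test}=\mathbb E\,\big\|P_{S_v\mid U_v}-P_{S_v\mid Z_v}\big\|_2^2,$$
which vanishes exactly when $\delta_v$ does. Its local minimizers can fail much sooner.

**Proposition 2 (Finite Tests).** *Let $0<\varepsilon\le1/200$ and $n\ge1+\log_2\log(1/\varepsilon)$. Some chain of depth $n$ with $q=3$ has $\mathrm{OPT}_4\le\varepsilon$, while every width-four compressor that is locally optimal for the one-hot gaps $\Delta^{\rm test}_v$ has $\mathcal R_{\rm all}\ge1/200$.*

### 3.2 Additional Width

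The examples above leave no spare state. We next let local optimization use more states than the benchmark.

**Proposition 3 (Exponential Memory Overhead).**

*(a) Let $L=2^{20\ell}$ for an integer $\ell\ge8$, let $n$ be a positive multiple of three, and let $L\le W\le2^{L^{1/20}}$. There is a chain of depth $n$, with laws and alphabets depending on these parameters, for which*
$$\mathrm{OPT}_L\le2\,(4/5)^{n/3}\log L.$$
*For every compressor that is locally optimal at width $W$ on this chain, $(Z_1,\dots,Z_n)$ is independent of $Y_\rho$, and $\mathcal R_{\rm all}\ge\frac1{20}\log L$.*

*(b) On any tree with $\mathrm{OPT}_L\le\varepsilon$, where $\varepsilon>0$, local optimality at a width $W\ge\lceil4LN/\varepsilon\rceil^L$ implies $\mathcal R\le(n+1)\varepsilon$.*

Thus, against a benchmark of $\log_2L$ bits, local optimization can fail with $L^{1/20}$ bits and succeeds with $L\log_2\lceil4LN/\varepsilon\rceil$ bits.

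In Propositions 1(b) and 3(a), the locally optimal compressor is unique up to relabeling. Any other compressor of that width has a larger deficiency at the first interface where the two differ. Hence a procedure that never increases any $\delta_v$ cannot leave the bad compressor.

### 3.3 Preservation Relative to the History

We now change the reference from $U_v$ to $B_v$. Let $c_v$ map histories of $v$ into $[L]$. These summaries can be chosen separately, and need not be computable from one another. After changing them on null histories, we may assume that every value of $c_v$ has positive probability.

> **Algorithm 1: Recursive Compression by Resampling**
>
> 1. For each interface $v$ and each value $z$ of $c_v$, independently draw a representative $\tilde B_v(z)$ from the law of $B_v$ given $c_v(B_v)=z$.
> 2. Fix these representatives as part of the compressor.
> 3. At run time, set $Z_v=c_v\big(X_v,(\tilde B_u(Z_u))_{u\in\mathrm{ch}(v)}\big)$.

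**Proposition 4 (From Separate Summaries to a Recursion).** *Let $(X,Y_\rho)$ have any joint law on finite sets, with $Y_\rho$ taking at most $q$ values. No Markov assumption is needed. Suppose that*
$$\sum_v I\big(B_v;\bar B_v,Y_\rho\mid c_v(B_v)\big)\le\mathcal E,\qquad 0<\mathcal E\le1.$$
*Write $Z$ for the tuple of states that Algorithm 1 delivers to the root. On average over the representatives, and simultaneously for some choice of them,*
$$\mathbb E\,\mathrm{TV}\big(P_{Y_\rho\mid X},P_{Y_\rho\mid Z}\big)\le5\sqrt{\mathcal E},\qquad \mathcal R\le7\,\mathcal E\log\frac{e^2q}{\mathcal E}.$$
*The order $\mathcal E\log(1/\mathcal E)$ cannot be improved by any compressor of the same width, even when $n=L=q=2$.*

In the Markov setting, choose each $c_v$ to minimize $I(S_v;B_v\mid c_v(B_v))$. The summary and its representatives then depend only on the law of $(S_v,B_v)$. If $\mathrm{OPT}_L\le\varepsilon\le1/n$, we may take $\mathcal E=n\varepsilon$ (Appendix B.5), and so
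$$\mathcal R\le7n\varepsilon\log\frac{e^2q}{n\varepsilon}.\tag{2}$$
The local targets and the width are those of Proposition 1. For fixed $q$, the accuracy needed for vanishing loss improves from $(\Theta(n\log n))^{-n}$ to $o(1/n)$.

## 4 Constructions

Both constructions specify the law of $(X_t,Y_{t+1})$ given $Y_t$, independently of the earlier past. They therefore belong to the model of Section 2.

**The latch.** This source shows random bits until an unannounced stopping time, and the last bit shown becomes the target. Fix $m_0>0$ and $w_1,\dots,w_n>0$ such that $m_t:=m_{t-1}+w_t<1/4$. The events take values in $\{0,1,*\}$.

- Initially, $\mathbb P(Y_1=0)=\mathbb P(Y_1=1)=1/4+m_0/2$.
- If $Y_t=*$, then $X_t$ is uniform on two symbols $\hat0,\hat1$. Given $X_t=\hat\imath$, the next event is $i$ with probability $w_t/(1/2-m_{t-1})$, and is $*$ otherwise.
- If $Y_t\in\{0,1\}$, then $Y_{t+1}=Y_t$ and $X_t$ is blank. There is one exception: for each $i\in\{0,1\}$, we set $X_1=i$ on a part of $\{Y_1=i\}$ of probability $1/4$.

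Thus $\mathbb P(Y_t=*)=1/2-m_{t-1}$, and absorption occurs at step $t$ with probability $w_t$. If $m_0$ were zero, four states would be exactly sufficient. The initially unrevealed mass $m_0$ asks for a fifth.

**The keyed registers.** This source asks the compressor to retain one entry of a large table. A compressor that has forgotten the index needs the whole table, and then has no room for the next index.

Let $\mathbb F$ be the field of size $Q=2^{4\ell}$, so that $L=Q^5$, and put $k=Q^{1/4}/4$. There are $Q^k\ge2^{L^{1/20}}$ polynomials over $\mathbb F$ of degree less than $k$. Choose a set $\mathcal C$ of $W$ of them. Put $J=n/3$ and
$$r_i=\tfrac14(4/5)^{J+2-i},\qquad 1\le i\le J+2.$$
Draw $b_1,\dots,b_{J+2}$ uniformly from $\mathbb F$ and $p_1,\dots,p_J$ uniformly from $\mathcal C$, all independently.

At the start of round $j$, the event is $(i,b_i)$ with probability $r_i$ for each $i\in\{j,j+1\}$, and is $\bot$ otherwise. We call $i$, or $\bot$, its *label*. Labels evolve independently of the indices and polynomials. Round $j$ has three interfaces.

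1. The observation is $p_j$. An event $(i,b_i)$ becomes $(i,b_i,p_j(b_i))$.
2. The observation is $b_{j+2}$. The event $\bot$ becomes $(j+2,b_{j+2})$ with probability $r_{j+2}/(1-r_j-r_{j+1})$.
3. The observation is blank. An event with label $j$ becomes $\bot$, and an event with label $j+1$ loses its third coordinate.

Events not mentioned in a step stay unchanged. The initial indices $b_1,b_2$ are never observed.

## 5 Conclusion

For finite-state recursion on Markov trees, exact minimization of every local deficiency can lose a constant amount of information even when a compressor with superexponentially small total deficiency exists. We determined the worst-case amplification on chains over a fixed alphabet, and showed that removing it through width alone can cost exponentially many bits. Measuring states against their histories avoids that cost.

**Limitations.** The examples are worst-case constructions with time-varying transitions and zero transition probabilities. They concern exact population criteria. We do not analyze the pooled, margin-relaxed optimizer of Wang et al., and our results do not contradict their experiments. The exponent $1/20$ is not optimized. Algorithm 1 uses full histories at design time, and we make no claim about its computational cost.

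# Appendix

## A Related Work

The local deficiency and the bound $\mathcal R_{\rm all}\le\sum_v\delta_v$ are due to Wang et al. (2026). Lemma 1 is a variant of that bound. Maximizing mutual information one stage at a time is also an established way to design quantized decoders (Lewandowsky and Bauch, 2018). Kartowsky and Tal (2017) and Bhatt et al. (2018) bound the loss of a single quantizer. Y. Wang et al. (2021) observe that greedy local training of neural networks discards useful information. We know of no earlier matching bounds that compare locally optimal recursive quantizers with a jointly optimal one.

Exact predictive states can be updated recursively (Shalizi and Crutchfield, 2001), as in the Myhill–Nerode theorem. Feng and Meng (2026) and Jenkinson Alvarez (2026) show that maintaining a prediction can require more memory than describing it. Their lower bounds apply to all admissible machines. In our constructions a small recursive machine exists, and the local criterion misses it.

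Proposition 4 is a finite-state counterpart of the tensor-train approximation theorem (Oseledets, 2011). Forming transitions between separately quantized marginals is familiar from quantized filtering (Pagès and Pham, 2005). Step 2 of our proof is the projection argument behind the quantum union bound (Gao, 2015; O'Donnell and Venkateswaran, 2021). We combine it with a change of measure to handle dependent observations. Lemma 2 is a standard type of comparison between Hellinger distance and relative entropy; see Wong and Shen (1995). The keyed registers use Reed–Solomon codes and the idea of the index problem from one-way communication (Kremer, Nisan and Ron, 1999).

## B Theoretical Results and Proofs

### B.1 Two Information Inequalities

Define the accumulated deficiency $D_v=I(S_v;B_v\mid Z_v)$. Since $U_v$ is a function of $B_v$, and $Z_v$ is a function of $U_v$,
$$D_v=I(S_v;B_v\mid U_v)+\delta_v.\tag{3}$$

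**Lemma 1.** *We have $I(S_v;B_v\mid U_v)\le\sum_{u\in\mathrm{ch}(v)}D_u$ and $\mathcal R\le\sum_{u\in\mathrm{ch}(\rho)}D_u$. Consequently, $D_v$ is at most the sum of the local deficiencies in the subtree of $v$.*

*Proof.* Reveal the children's histories one at a time. The chain-rule term for child $u$ is $I(S_v;B_u\mid Z_u,O)$, where $O$ is a function of $X_v$ and the other children's histories. Given $Y_v$, the pair $(S_v,O)$ is independent of $B_u$. The term is therefore at most
$$I(S_v,O;B_u\mid Z_u)=I(Y_v;B_u\mid Z_u)\le D_u.$$
The same argument applies at the root, with target $Y_\rho$. The last assertion follows from (3) by induction. ∎

**Lemma 2.** *Let $S$ take at most $k$ values, let $A$ be a function of $B$, and put*
$$g=\big(\sqrt{\mathbb P(S=s\mid B)}\big)_s,\qquad V(A)=\mathbb E\|g-\mathbb E[g\mid A]\|^2.$$
*For every $0<\eta\le k$,*
$$V(A)\le I(S;B\mid A)\le\big(V(A)+\eta\big)\log\frac{e^2k}{\eta}.$$

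*Proof.* The first inequality follows from $\|\sqrt P-\sqrt{P'}\|^2\le D_{\rm KL}(P\|P')$, because conditional expectation minimizes squared error.

For the second, put $\tau=\sqrt{\eta/k}$, $y_s=\max\{\mathbb E[g_s\mid A],\tau\}$ and $F(r)=r^2\log r^2-r^2+1\ge0$. Direct expansion gives
$$\mathbb E\sum_sy_s^2F(g_s/y_s)=I(S;B\mid A)+\mathbb E\sum_sy_s^2F\big(\sqrt{\mathbb P(S=s\mid A)}/y_s\big)\ge I(S;B\mid A).$$
We have $F(1)=F'(1)=0$ and $F''(r)=4+4\log r$. Hence $F(r)\le(r-1)^2\log(e^2/\tau^2)$ on $[0,1/\tau]$. Finally,
$$(g_s-y_s)^2\le(g_s-\mathbb E[g_s\mid A])^2+\tau^2.$$
Summing over $s$ proves the claim. ∎

Whenever $\mathrm{OPT}_L\le\varepsilon$, fix a compressor attaining $\mathrm{OPT}_L$, with states $Z_v^*$. Let $\varepsilon_v$ be its total deficiency in the subtree of $v$. Each interface lies in at most $n$ such subtrees. Together with Lemma 1, this gives
$$I(S_v;B_v\mid Z_v^*)\le\varepsilon_v,\qquad\sum_v\varepsilon_v\le n\varepsilon.\tag{4}$$

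### B.2 Proof of the Upper Bound in the Depth Law

**Step 1: Round to the benchmark.** Fix $v$, and define $g$ from $(S_v,B_v)$ as in Lemma 2. Put $a=\mathbb E[g\mid U_v]$ and $a^*=\mathbb E[g\mid Z_v^*]$. The two lemmas and (4) give
$$\mathbb E\|g-a\|^2\le\sum_{u\in\mathrm{ch}(v)}D_u,\qquad \mathbb E\|g-a^*\|^2\le\varepsilon_v.$$
Among the at most $L$ values of $a^*$, let $A$ be one nearest to $a$. Then $A$ is a function of $U_v$, and $\|a-A\|\le\|a-a^*\|$. Therefore
$$V(A)\le\mathbb E\|g-a\|^2+\mathbb E\|a-A\|^2\le3\sum_{u\in\mathrm{ch}(v)}D_u+2\varepsilon_v.$$
By (3), a map that minimizes $\delta_v$ also minimizes $D_v$. Apply Lemma 2 to the competitor $A$, with $\eta=\varepsilon/N$ and $\Lambda=\log(e^2q^2/\eta)$. This yields
$$D_v\le\Lambda\Big(3\sum_{u\in\mathrm{ch}(v)}D_u+2\varepsilon_v+\eta\Big).\tag{5}$$

**Step 2: Induct on the depth.** Suppose the subtree of $v$ has $N_v$ interfaces and depth $n_v$, where $n_v=1$ at a leaf. Put $e_v=\varepsilon_v+\eta N_v$, so that $\sum_{u\in\mathrm{ch}(v)}e_u\le e_v$.

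At a leaf, local optimality gives $D_v\le\varepsilon_v$. Induction using (5) then gives $D_v\le(5\Lambda)^{n_v-1}e_v$ at every interface. By Lemma 1,
$$\mathcal R\le(5\Lambda)^{n-1}(\varepsilon+\eta N)=2\varepsilon(5\Lambda)^{n-1}.$$
This proves Proposition 1(a). ∎

### B.3 Proofs for the Latch

Choose $m_0\in(0,1)$ by $h(m_0/2)=\varepsilon$. Since $h(1/32)>1/8$, we have $m_0<1/16$. The bounds $x\log(1/x)\le h(x)\le x\log(e/x)$ give
$$m_0\le\varepsilon\le m_0\log(1/m_0)\le\sqrt{m_0}.\tag{6}$$

**Step 1: A nearly lossless compressor.** Use the four states $0,1,\hat0,\hat1$. Store every nonblank observation. On a blank, move from $i$ or $\hat\imath$ to $i$. On an initial blank, move to $0$.

A state $\hat\imath$ arises only from inputs with the same posterior, and state $1$ determines $S_t$. Neither contributes to the deficiency. State $0$ has some mass $M_t\le1$. Mass $m_0/2$ of it has $S_t=(1,1)$, and the rest has $S_t=(0,0)$. Its contribution to $H(S_t\mid Z_t)$ is
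$$G_t=M_t\,h\big(m_0/(2M_t)\big)\le h(m_0/2).$$
For $t\ge2$, the inputs entering this state contribute exactly $G_{t-1}$ to $H(S_t\mid U_t)$. Thus $\delta_1\le G_1$ and $\delta_t=G_t-G_{t-1}$ for $t\ge2$. Summing gives $\mathrm{OPT}_4\le\varepsilon$, for every admissible choice of $(w_t)$.

**Step 2: The locally optimal partition.** Put
$$f(m)=\frac m4\log\Big(1+\frac1{4m}\Big)\le\frac1{16},\qquad w_t=\min\Big\{f(m_{t-1}),\ \frac{1/4-m_{t-1}}2\Big\}.$$
We show by induction that the unique optimal partition at interface $t$ has the cells
$$K_0=\{X_1=0\},\qquad K_1=\{X_1=1\},\qquad A=\{Y_t=*\},$$
and the remaining event $E$.

Write $m=m_{t-1}$ and $w=w_t$. By the induction hypothesis, or directly when $t=1$, the values of $U_t$ are as follows.

- There are four *heavy* values: $K_0$, $K_1$, and $A_i=\{X_t=\hat\imath\}$ for $i=0,1$. Each has mass at least $1/8$. Their posteriors for $S_t$ have pairwise disjoint supports, except for the pair $A_0,A_1$.
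- There are one or two *erased* values, of total mass $m$. Each has the uniform posterior on $\{(0,0),(1,1)\}$.

A cell $T$ contributes
$$\sum_s\mathbb P(S_t=s,T)\,D_{\rm KL}\big(P_{U_t\mid S_t=s,T}\,\|\,P_{U_t\mid T}\big)\tag{7}$$
to $\delta_t$, and coarsening a partition cannot reduce its cost. The claimed partition costs $w\log2$. Any other partition into at most four cells that joins $A_0$ and $A_1$ must merge further distinct posteriors, so it costs strictly more.

Now suppose that $A_0$ and $A_1$ are separated. If two heavy values share a cell, their supports are disjoint, and the cost is at least $\frac14\log2>1/16$. Otherwise each of the four cells contains a heavy value. An erased value of mass $m'\ge m/2$ is then joined to a heavy value of mass $M\ge1/8$. One of $(0,0)$ and $(1,1)$ is impossible under this heavy value. Apply (7) to the merge of just these two values, and keep the term for that outcome. The cost is at least
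$$\frac{m'}2\log\Big(1+\frac M{m'}\Big)\ge f(m).$$
Both alternatives cost more than $w\log2$. This completes the induction.

**Step 3: The root loss.** On $\{Y_1\ne*\}$, the states determine all observations. If absorption occurs at a step $t<n$, the states reveal only $t$. The target is then a fair bit that $X$ determines. On $\{Y_n=*\}$, the loss is that of merging $A_0$ and $A_1$ at step $n$. Hence
$$\mathcal R_{\rm all}=\sum_tw_t\log2=(m_n-m_0)\log2=\sum_t\delta_t.\tag{8}$$

**Step 4: Growth of the erased mass.** If $m_{n-1}>1/8$, then (8) is at least $(\log2)/16$, and we are done. Otherwise $w_t=f(m_{t-1})$ for every $t$. Put $u_t=\log(1/m_t)$ and, for $0\le t<n$,
$$a_t=u_t-u_{t+1}=\log\Big(1+\tfrac14\log\big(1+\tfrac14e^{u_t}\big)\Big).$$
Then $e^{a_t}\ge u_t/4$ and $a_t\le a_0$. Since $u_t\ge\log8$, the ratio $a_t/\log u_t$ lies between two positive universal constants. It follows that $a_0/a_t\le C\sqrt{u_0/u_t}$ for a universal $C$.

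The function $\Phi(s)=s^{-1/2}\log(1/s)$ is decreasing on $(0,1]$ and has integral four. Its average over any interval $[s,1]$ is therefore at most four. Consequently,
$$\sum_{t=0}^{n-1}\log\frac{u_0}{u_t}\le\frac C{a_0}\sum_{t=0}^{n-1}a_t\Phi\Big(\frac{u_t}{u_0}\Big)\le\frac C{a_0}\int_{u_n}^{u_0}\Phi\Big(\frac u{u_0}\Big)du\le\frac{4C(u_0-u_n)}{a_0}\le4Cn.$$
With $c_1=e^{-4C}/4$, this and (6) imply
$$m_n\ge m_0\prod_{t=0}^{n-1}\frac{u_t}4\ge m_0(c_1u_0)^n\ge c_1\varepsilon\Big(c_1\log\frac1\varepsilon\Big)^{n-1}.$$
Finally, $m_n\ge m_1\ge\frac54m_0$, so $m_n-m_0\ge m_n/5$. Equation (8) proves Proposition 1(b). ∎

**Proof of Proposition 2.** Use instead
$$w_t=\min\big\{\sqrt{m_{t-1}}/5,\ (1/4-m_{t-1})/2\big\}.$$
For the one-hot gap, merging values of masses $M,M'$ whose posteriors are at distance $d$ costs $d^2MM'/(M+M')$. The three merges considered in Step 2 now have the following costs.

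- Joining $A_0$ and $A_1$ costs $w^2/(1-2m)\le2m/25$.
- Joining any other two heavy values costs at least $1/16$, since $d^2\ge1$.
- Joining a heavy value to an erased value of mass at least $m/2$ costs at least $m/8$, since $d^2\ge1/2$ and $m\le1/4$.

The first is strictly cheapest. The same partition is therefore uniquely optimal, and (8) still holds.

Now $25m_t\ge\min\{1,\sqrt{25m_{t-1}}\}$, and (6) gives $m_0\ge\varepsilon^2$. Thus $25m_n\ge\varepsilon^{2^{1-n}}\ge1/e$. Since $m_0\le1/200$,
$$\mathcal R_{\rm all}\ge\Big(\frac1{25e}-\frac1{200}\Big)\log2>\frac1{200}.\qquad∎$$

### B.4 Proof of the Exponential Memory Overhead

The next lemma says that learning about a new index requires a comparable loss of information about the table.

**Lemma 3.** *Let $p$ be uniform on $\mathcal C$, and let $a,b$ be uniform on $\mathbb F$, all independently. If $Z$ is a function of $(p,b)$ with at most $W$ values, then*
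$$\tfrac34I(b;Z)\le H\big(p(a)\mid Z,a\big).$$

*Proof.* Define $\alpha=\mathbb P(p\mid Z)$ and $\beta=Q\,\mathbb P(b\mid p,Z)\le Q$, with the probabilities evaluated at the realized values. Since $(p,b)$ is uniform and determines $Z$, we have $\alpha\beta=1/(W\,\mathbb P(Z))$. Hence
$$\mathbb E[\alpha\beta]\le1,\qquad I(b;Z)\le I(b;Z,p)=\mathbb E\log\beta.$$
Distinct polynomials in $\mathcal C$ agree on at most a fraction $\gamma=(k-1)/Q$ of the field. Jensen's inequality over $a$ gives
$$H\big(p(a)\mid Z,a\big)\ge-\mathbb E\log\big(\alpha+(1-\alpha)\gamma\big).$$

Put $\theta=1/(eQ)$. Then $\theta+\gamma\le k/Q=Q^{-3/4}/4\le\theta^{3/4}$. The affine function $x+(1-x)\gamma$ is thus at most the concave function $x^{3/4}$ at both endpoints of $[\theta,1]$, and hence throughout that interval. By monotonicity,
$$\alpha+(1-\alpha)\gamma\le\max\{\alpha,\theta\}^{3/4}.$$
Combining these estimates, and using $\theta\beta\le1/e$, gives
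$$\tfrac34I(b;Z)-H\big(p(a)\mid Z,a\big)\le\tfrac34\,\mathbb E\log\max\{\alpha\beta,e^{-1}\}\le\tfrac34\,\mathbb E[\alpha\beta-1]\le0.\qquad∎$$

**Step 1: The benchmark.** During round $j$, store $b_i$ and $p_j(b_i)$ for those $i\in\{j,j+1\}$ with $i\ge3$. Also store $b_{j+2}$ once it arrives. This is recursively computable with $Q^5=L$ states.

The labels in $S_t$ are independent of the observations. Given the labels, the stored state determines $S_t$ unless $Y_t$ has label $1$ or $2$. That case occurs only at the first six interfaces. It has probability at most $2r_2$ and leaves entropy at most $2\log Q$. Therefore
$$\mathrm{OPT}_L\le24r_2\log Q=6\,(4/5)^J\log Q\le2\,(4/5)^{n/3}\log L.$$

**Step 2: Local optimality stores the table.** We show by induction that all three states in round $j$ equal $p_j$, up to relabeling. We use repeatedly that a state with at most $W$ values which determines $p_j$ must be a relabeling of $p_j$.

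At the first interface, the incoming state is independent of $(S_t,p_j)$. Storing $p_j$ therefore has zero deficiency. Distinct polynomials give distinct posteriors for $S_t$, so every state with zero deficiency determines $p_j$.

At the second interface, $U_t=(p_j,b_{j+2})$. Each of $b_j,b_{j+1}$ is uniform and independent of $U_t$. Conditioning on the label shows that every candidate state $Z$ satisfies
$$I(S_t;Z)-I(S_t;p_j)=r_{j+2}\,I(b_{j+2};Z)-(r_j+r_{j+1})\,H\big(p_j(a)\mid Z,a\big),$$
where $a$ is an independent uniform index. Now
$$\frac{r_{j+2}}{r_j+r_{j+1}}=\frac{25}{36}<\frac34.$$
By Lemma 3, the difference is strictly negative unless $H(p_j(a)\mid Z,a)=0$. In that case $Z$ determines $p_j$. Minimizing $\delta_t$ is the same as maximizing $I(S_t;Z)$, so the unique optimum stores $p_j$.

At the third interface, the input is $p_j$, and distinct polynomials again give distinct posteriors for $S_t$. Zero deficiency forces the state to retain $p_j$.

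**Step 3: The root.** The root event is $\bot$, $(J+1,b_{J+1})$ or $(J+2,b_{J+2})$. It is independent of all the polynomials, and hence of all the states. Since $b_{J+2}$ was observed,
$$\mathcal R_{\rm all}=I(Y_\rho;X)\ge r_{J+2}\log Q=\tfrac1{20}\log L.$$
This proves Proposition 3(a).

**Step 4: Sufficient width.** For (b), put $M=\lceil4LN/\varepsilon\rceil$ and divide $[0,1]^L$ into $M^L$ equal cubes. Let $A$ identify the cube containing $\big(\sqrt{\mathbb P(Z_v^*=z\mid U_v)}\big)_z$. Apply Lemma 2 to $(Z_v^*,U_v)$, with $V(A)\le\eta=L/M^2$. It gives
$$I(Z_v^*;U_v\mid A)\le\frac{4L(1+\log M)}{M^2}\le\frac{4L}M\le\frac\varepsilon N.$$
By local optimality and the chain rule,
$$\delta_v\le I(S_v,Z_v^*;U_v\mid A)\le I(Z_v^*;U_v\mid A)+I(S_v;B_v\mid Z_v^*)\le\frac\varepsilon N+\varepsilon_v.$$
Equations (1) and (4) complete the proof. ∎

### B.5 Proof of the Resampling Guarantee

List the interfaces as $v_1,\dots,v_N$, with children before parents. Put
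$$g(x)=\big(\sqrt{\mathbb P(Y_\rho=y\mid X=x)}\big)_y,$$
and extend $g$ to null inputs by arbitrary nonnegative unit vectors. Write $c_v$ for $c_v(B_v)$, and set
$$a=\sum_vI(B_v;\bar B_v\mid c_v),\qquad b=\sum_vI(B_v;Y_\rho\mid c_v,\bar B_v).$$
The chain rule gives $a+b\le\mathcal E$.

**Step 1: Two resampling processes.** We define two laws for a sequence $X^0,\dots,X^N$. Under both, $X^0\sim P_X$, and step $i$ redraws only the block $B_{v_i}$.

- Under $\nu$, the block is drawn from its conditional law given the current value of $c_{v_i}$.
- Under $\mu$, it is drawn from its conditional law given the current values of both $c_{v_i}$ and $\bar B_{v_i}$.

Algorithm 1 realizes $\nu$. Indeed, just before $v$ is processed, its block consists of the original $X_v$ and the representatives selected by its children. The summary of this block is $Z_v$, which is independent of the representatives drawn for $v$. Note also that, for fixed representatives, $X^N$ is a function of $Z$.

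Under $\mu$, every $X^i$ has law $P_X$. The chain rule for relative entropy therefore gives
$$D_{\rm KL}(\mu\|\nu)=a.\tag{9}$$

**Step 2: The posterior moves little under $\mu$.** The transition operator $\Pi_i$ of step $i$ is conditional expectation given $(c_{v_i},\bar B_{v_i})$. It is an orthogonal projection on vector-valued $L^2(P_X)$. By Lemma 2,
$$\sum_i\|(I-\Pi_i)g\|^2\le b.$$
Put $g_0=g$, $g_i=\Pi_ig_{i-1}$ and $\Delta=1-\langle g,g_N\rangle$, noting that $\|g\|=1$. Telescoping, Cauchy–Schwarz and Pythagoras give
$$\Delta=\sum_i\big\langle(I-\Pi_i)g,(I-\Pi_i)g_{i-1}\big\rangle\le\sqrt{b\,(1-\|g_N\|^2)}\le\sqrt{2b\Delta}.$$
The last inequality uses $2\Delta-(1-\|g_N\|^2)=\|g-g_N\|^2\ge0$. Thus $\Delta\le2b$. Since the projections are self-adjoint,
$$\mathbb E_\mu\|g(X^0)-g(X^N)\|^2=2-2\langle g,\Pi_1\cdots\Pi_Ng\rangle=2\Delta\le4b.\tag{10}$$

**Step 3: Change of measure.** The function $F=\|g(X^0)-g(X^N)\|^2$ takes values in $[0,2]$. The triangle inequality, (9) and (10) give
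$$\sqrt{\mathbb E_\nu F}\le\sqrt{\mathbb E_\mu F}+\sqrt2\,\|\sqrt\nu-\sqrt\mu\|_2\le2\sqrt b+\sqrt{2a}\le\sqrt{6\mathcal E}.$$
Let $\bar F$ be the mean of $F$ given the representatives. Its average is at most $6\mathcal E$, so some choice has $\bar F\le6\mathcal E$.

For fixed representatives, $g(X^N)$ is a function of $Z$, so $V(Z)\le\bar F$. Lemma 2 gives
$$\mathcal R\le(\bar F+\mathcal E)\log(e^2q/\mathcal E).$$
Let $\hat P$ be the distribution whose square root is $g(X^N)$. The inequality $\mathrm{TV}(P,P')\le\|\sqrt P-\sqrt{P'}\|$ gives $\mathbb E\,\mathrm{TV}(P_{Y_\rho\mid X},\hat P)\le\sqrt{\bar F}$. By convexity, the same bound holds for $P_{Y_\rho\mid Z}$. Hence
$$\mathbb E\,\mathrm{TV}\big(P_{Y_\rho\mid X},P_{Y_\rho\mid Z}\big)\le2\sqrt{\bar F}.$$
Both upper bounds in Proposition 4 follow, since $2\sqrt6<5$.

**Step 4: The logarithm is necessary.** Take a chain with two interfaces. Let $X_1$ be uniform on $\{0,1,2\}$, let $X_2$ be an independent Bernoulli variable of mean $w\le1/2$, and put $Y_\rho=\mathbf 1\{X_1+X_2\ge2\}$. The binary summaries $c_1=\mathbf 1\{X_1=2\}$ and $c_2=Y_\rho$ give $\mathcal E=\frac23w\log2$.

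Any binary first state merges two values of $X_1$. Every prediction of $Y_\rho$ from $Z_2$ therefore errs with probability at least $w/3$.

Both target values have probability at least $1/3$. If one cell of $Z_2$ has mass below $1/6$, the other contains mass at least $1/6$ of each target value, and $H(Y_\rho\mid Z_2)\ge\frac13\log2$. Otherwise some cell has mass at least $1/6$ and minority mass at least $w/6$. By concavity of $h$, it contributes at least $h(w)/6$. In either case,
$$\mathcal R=H(Y_\rho\mid Z_2)\ge h(w)/6=\Omega\big(\mathcal E\log(1/\mathcal E)\big).\qquad∎$$

**Derivation of (2).** In the Markov setting, $(\bar B_v,Y_\rho)$ is independent of $B_v$ given $Y_{\mathrm{pa}(v)}$. For the minimizing summaries of Section 3.3, this gives
$$I(B_v;\bar B_v,Y_\rho\mid c_v)\le I(S_v;B_v\mid c_v)\le I(S_v;B_v\mid Z_v^*)\le\varepsilon_v.$$
By (4), Proposition 4 applies with $\mathcal E=n\varepsilon$. ∎
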